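# A Lagrange multiplier test for error cross-section independence in large panels with nonstationary, predetermined or endogenous regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yao (2021) proved that the Lagrange multiplier (LM) statistic for cross-section independence is asymptotically standard normal in a panel with a common slope and strictly exogenous regressors, when the dimensions $n$ and $T$ grow proportionally. This paper allows unit-specific slopes and regressors that may be trending, integrated, predetermined or endogenous. The errors need four moments, and the number of regressors may grow. The first contribution is a central limit theorem with an explicit shift, which gives a necessary and sufficient condition for a standard normal limit. The condition fails for a linear trend and for random walks. With a single predetermined regressor, the size of the usual LM tests can even tend to one. The second and main contribution is a filtered LM statistic that removes the shift without any model for the regressors. It is asymptotically equivalent to the LM statistic of the unobserved errors, for $n$ almost as large as $T^{3/2}$.

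## 1. Introduction

We study the heterogeneous panel data model
$$
y_{it}=\mu_i+x_{it}'\beta_i+\nu_{it},\qquad i=1,\dots,n;\quad t=1,\dots,T, \tag{1.1}
$$
where $x_{it}$ contains $k\ge1$ regressors and $\mu_i$ is an individual effect. The fixed effects model is the special case $\beta_i=\beta$. The hypothesis of interest is
$$
H_0:\quad\text{the $n$ error series } (\nu_{it})_{t\le T} \text{ are mutually independent.} \tag{1.2}
$$

The LM test of Breusch and Pagan (1980) rejects $H_0$ when the sum of squared residual correlations is large. Its chi-squared calibration is meant for fixed $n$. Pesaran, Ullah and Yamagata (2008) recentred the statistic for normal errors and strictly exogenous regressors. Much of the later work uses the simultaneous limit scheme
$$
\text{SIM-L:}\qquad T\to\infty,\quad c_T=n/T\to c\in(0,\infty).
$$
For normal errors, asymptotic normality under this scheme is due to Schott (2005) without regressors, to Baltagi, Feng and Kao (2012) in the fixed effects model, and to Bailey, Jiang and Yao (2021) in model (1.1) with normal regressors. Feng et al. (2022) treat nonrandom regressors.

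Li and Yao (2021) replaced normality by six moments in the fixed effects model, and left the heterogeneous model open. The work closest to ours is Huang, Li and Yao (2023), which addresses that model for weakly exogenous regressors with convergent sample second moments. More recent papers relax the conditions on the errors in models without estimated slopes. See Li et al. (2024), Chen, Pan and Wang (2026) and Heiny, Hu and Seo (2026) for heavy tails, and Hounyo, Kao and Kim (2026) for serial correlation.

Our first aim is to determine the effect of the $n$ estimated slope vectors. This is an incidental parameter problem, related to the one that Juodis and Reese (2022) found for sums of unsquared correlations. Theorem 3.1 shows that the effect is a nonnegative shift of the normal limit. The shift depends on the joint law of regressors and errors, and it can diverge even when $k=1$.

The second contribution is a statistic $LM_f$ that has no such shift. Theorem 4.1 shows that $LM_f$ is asymptotically standard normal. It assumes no stationarity or mixing of the regressors, and no limit for their Gram matrices. Exogeneity is replaced by a bound on the error in the fitted values, which covers least squares under general feedback as well as instrumental variables. The same statistic is used in all cases, and different units may have regressors of different types.

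Section 2 introduces the residuals and recalls the existing tests. Sections 3 and 4 state the two theorems. Section 5 compares the tests in three designs, and Section 6 concludes. The proofs are in the appendices.

## 2. Regression residuals and existing tests

We write $|\cdot|$ for the Euclidean norm, $\langle A,B\rangle=\operatorname{tr}(A'B)$, and $\|A\|$ for the Frobenius norm. Put $d=T-1$ and $H=I_T-\mathbf 1\mathbf 1'/T$. Stack the observations of unit $i$ in the $T$-vectors $y_i$ and $\nu_i=\sigma_i\varepsilon_i$ and in the $T\times k$ matrix $X_i$, where $\sigma_i^2>0$ is the error variance. Let $P_i$ be the orthogonal projection onto the column space of $HX_i$.

For any estimator $\hat\beta_i$, the residual vector is
$$
e_i=H(y_i-X_i\hat\beta_i)=\sigma_i(H\varepsilon_i-w_i),\qquad w_i=\sigma_i^{-1}HX_i(\hat\beta_i-\beta_i).
$$
Note that $P_iw_i=w_i$. Define
$$
u_i=\frac{e_i}{|e_i|},\qquad v_i=\frac{H\varepsilon_i}{|H\varepsilon_i|},\qquad Y_i=d\,u_iu_i'-H,\qquad Y_i^0=d\,v_iv_i'-H.
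$$
A ratio $0/0$ is read as an independent uniform unit vector in $\mathbf 1^\perp$. The residual correlation matrix $\hat R_T$ has entries $\hat\rho_{ij}=u_i'u_j$. The standardised LM statistics of the residuals and of the errors are
$$
LM_d=\frac1n\sum_{i<j}(d\hat\rho_{ij}^2-1)=\frac1{nd}\sum_{i<j}\langle Y_i,Y_j\rangle,
\qquad
LM_\nu=\frac1{nd}\sum_{i<j}\langle Y_i^0,Y_j^0\rangle .
$$
Only the first is observable. All tests below reject for large values.

### 2.1 The extended LM test ($LM_e$)

The statistic of Li and Yao (2021) is
$$
LM_e=\frac{\operatorname{tr}\hat R_T^2-n(1+c_T)-c_T^2+c_T}{2c_T}=\frac Td\,LM_d+\frac{c_T-1}{2d}. \tag{2.1}
$$
Their Theorem 3.1 gives a standard normal limit under SIM-L for the within residuals of the fixed effects model. It requires fixed $k$, bounded sixth moments, regressors independent of the errors, Gram matrices of order $T$ and vanishing leverages.

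Under SIM-L, the statistics $LM_{bc}$ of Baltagi et al. (2012) and $LM_{RMT}$ of Bailey et al. (2021) equal $\{1+o(1)\}LM_e+o(1)$ when computed from the same residuals.

### 2.2 The bias-adjusted LM test ($LM_{adj}$)

Pesaran et al. (2008) use unit-by-unit OLS residuals and
$$
LM_{adj}=\frac1{\sqrt{2n(n-1)}}\sum_{i\ne j}\frac{(d-k)\hat\rho_{ij}^2-\mu_{ij}}{\sigma_{ij}} .
$$
Here $\mu_{ij}$ and $\sigma_{ij}^2$ are the mean and variance that $(d-k)\hat\rho_{ij}^2$ would have with normal errors and nonrandom regressors. For fixed $k$, their formulas give $\mu_{ij}=1+O(1/T)$ and $\sigma_{ij}^2=2+O(1/T)$, uniformly in the design. Hence, under SIM-L,
$$
LM_{adj}=\{1+o(1)\}LM_d+O(1). \tag{2.2}
$$

### 2.3 The robust LM test ($RLM$)

The statistic $RLM$ of Huang et al. (2023) is, up to $o(1)$ under SIM-L, the statistic $LM_e$ computed from unit-by-unit OLS residuals. Let $Z_i=(\mathbf 1,X_i)$. Theorem 1 of the arXiv version of that paper states a standard normal limit under the following conditions: more than six moments, weak exogeneity, convergence of $Z_i'Z_i/T$ to a positive definite matrix, and $\max_t|x_{it}|=o_p(\sqrt T)$. Section 5 shows that these conditions are not sufficient.

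## 3. The LM statistic for large panels with general regressors

All quantities may depend on $T$, and $n=n(T)\to\infty$. Let $\mathcal C$ be a $\sigma$-field, to be thought of as generated by the strictly exogenous and the common variables. Write $E_{\mathcal C}$ and $\mathbb P_{\mathcal C}$ for conditional expectation and probability. We make the following assumptions.

**(C1)** The errors are independent of $\mathcal C$. For each $i$, the variables $\varepsilon_{i1},\dots,\varepsilon_{iT}$ are i.i.d. with mean zero, variance one and fourth moment at most a constant $\kappa$.

**(C2)** Under $H_0$, the triples $(X_i,\nu_i,\hat\beta_i)$, $1\le i\le n$, are independent given $\mathcal C$.

**(C3)** For a nonrandom $G=G_T\ge k$, with probability tending to one,
$$
\max_{i\le n}E_{\mathcal C}\big[\min(|w_i|^2,T)^2\big]\le G^2 .
$$

The error law may differ between units. Assumption (C2) permits any cross-section dependence among strictly exogenous regressors, and any dependence of $X_i$ on $\nu_i$. It excludes regressors that react to the errors of other units.

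To verify (C3), call the regressors of unit $i$ *predetermined* if there is a filtration with $\mathcal F_0\supset\mathcal C$ such that $x_{it}$ is $\mathcal F_{t-1}$-measurable, while $\varepsilon_{it}$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

**Proposition 3.1.** *Assume (C1) and fix $a\ge1$. The conditions below are imposed on all units, and $C$ depends only on $a$ and $\kappa$.*

*(a) If $X_i$ is $\mathcal C$-measurable, then OLS satisfies (C3) with $G=Ck$.*

*(b) Suppose that the regressors are predetermined and $E_{\mathcal C}\operatorname{tr}Z_i'Z_i\le T^a$. Then (C3) holds with $G=Ck\log T$ in each of the following cases:*

- *OLS is used and $\mathbb P_{\mathcal C}\{\lambda_{\min}(Z_i'Z_i)<T^{-a}\}\le aT^{-2}$;*
- *the ridge estimator $(Z_i'Z_i+T^{-a}I)^{-1}Z_i'y_i$ is used and $\mu_i^2+|\beta_i|^2\le T^a\sigma_i^2$.*

*(c) Let the regressors be endogenous. Suppose that $\ell\ge k$ instruments, together with the constant, satisfy the conditions placed on $Z_i$ for OLS in (b). Let $\Pi_i$ be the projection onto their span and let $0<r\le1$. If $Z_i'\Pi_iZ_i\succeq r^2Z_i'Z_i$ with conditional probability at least $1-aT^{-2}$, then two-stage least squares satisfies (C3) with $G=C\ell r^{-2}\log T$.*

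With a negligible ridge penalty, predetermined regressors thus need only grow at most polynomially. This covers trends, lagged dependent variables with stable, unit or near-unit roots, and nonlinear feedback rules.

**Theorem 3.1.** *Assume $H_0$ and (C1)–(C3). Let $n,T\to\infty$ with $G^3/T\to0$ and $nG^4/T^2\to0$. Put*
$$
\Delta_i=E_{\mathcal C}Y_i,\qquad \bar\Delta=\frac1n\sum_{i=1}^n\Delta_i,\qquad b_T=\frac n{2d}\|\bar\Delta\|^2 . \tag{3.1}
$$
*Then $b_T=O_p(nG^2/T)$ and*
$$
LM_e-b_T\xrightarrow{D}N(0,1). \tag{3.2}
$$
*Moreover, $LM_e\xrightarrow{D}N(0,1)$ if and only if $b_T\to0$ in probability.*

The proof has two steps. Appendix A shows that, whatever the relative growth of $n$ and $T$,
$$
LM_\nu\xrightarrow{D}N(0,1). \tag{3.3}
$$
This step follows the martingale approach of Schott (2005). Proposition B.1 then gives the bound on $b_T$ and
$$
LM_e=LM_\nu+b_T+o_p(1). \tag{3.4}
$$
These imply (3.2). Since $LM_\nu$ and $b_T$ are independent, they also give $Ee^{\mathrm isLM_e}=e^{-s^2/2}Ee^{\mathrm isb_T}+o(1)$, which proves the last assertion.

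The matrix $\bar\Delta$ measures the serial correlation and the heteroskedasticity over time that estimation creates in the residuals. Under SIM-L, any nonvanishing amount of either is mistaken for cross-section dependence.

The pooled within estimator does not satisfy (C2). The next result covers it and recovers Theorem 3.1 of Li and Yao (2021), with four moments and no condition on Gram matrices or leverages.

**Proposition 3.2.** *Assume $H_0$, (C1) and SIM-L. Let $\beta_i=\beta$, let the $X_i$ be $\mathcal C$-measurable, and let the $\sigma_i$ lie in a fixed compact subset of $(0,\infty)$. If $k^2/T\to0$, the within residuals satisfy $LM_e=LM_\nu+o_p(1)$.*

## 4. A filtered LM test for large panels ($LM_f$)

The shift $b_T$ is unknown, and its natural estimator $(nd)^{-1}\sum_{i<j}\langle Y_i,Y_j\rangle$ is the LM statistic itself. We use the regressors to separate the shift from the signal.

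For a matrix $A=HAH$, put $\pi(A)=\frac12(A+A')-d^{-1}(\operatorname{tr}A)H$. Let $\eta=T^{-1/2}$, and let $\tau=\tau_T>0$ be a tuning sequence. Starting from $B_0=0$, define
$$
B_i=B_{i-1}+Y_i-\pi\big\{P_iB_{i-1}(\eta I+\tau u_iu_i')\big\}, \tag{4.1}
$$
$$
LM_f=\frac1{nd}\sum_{i=1}^n\langle Y_i,B_{i-1}\rangle . \tag{4.2}
$$
The computation takes $O(nkT^2)$ operations. Without the last term of (4.1), $LM_f$ would equal $LM_d$.

The reason for that term is as follows. Although $w_i$ is unknown, it lies in the known range of $P_i$. Consequently the drift $\langle\Delta_i,B\rangle$ is small whenever $P_iB$ and $P_iBu_i$ are small in mean square (Lemma B.1). The last term of (4.1) is a gradient step on the penalty $\frac12(\eta\|P_iB\|^2+\tau|P_iBu_i|^2)$.

When expanded, (4.2) adds to $LM_d$ a sum over chains of distinct units of every length. Bias correction by chain statistics goes back to Robins et al. (2008), and ordered chains were used by Kong and Valiant (2018). Here the units have different laws and the chains are not truncated at any order.

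**Theorem 4.1.** *Assume $H_0$ and (C1)–(C3). Let $n,T\to\infty$ with*
$$
\frac G\tau\to0,\qquad \frac{G^2\tau^4\,(n\vee T)}{T^{3/2}}\to0. \tag{4.3}
$$
*Then*
$$
LM_f=LM_\nu+o_p(1), \tag{4.4}
$$
*and $LM_f\xrightarrow{D}N(0,1)$. Moreover, $LM_e-LM_f=b_T+o_p(1)$.*

*For the choice $\tau=\{T^{3/2}/(n\vee T)\}^{1/6}$, which involves no unknown quantity, (4.3) is equivalent to $G^6(n\vee T)=o(T^{3/2})$.*

The first step is again (3.3). The second step, (4.4), is Proposition B.2. Condition (4.3) implies the growth conditions of Theorem 3.1, so the assertion on $LM_e-LM_f$ follows from (3.4).

Table 4.1 compares the assumptions. Its last column uses $G=Ck\log T$.

**Table 4.1.** Assumptions for a standard normal limit.

| | Li and Yao (2021) | Huang et al. (2023), as stated | Theorem 4.1 |
|---|---|---|---|
| Slopes | common | unit-specific | unit-specific |
| Regressors | strictly exogenous | weakly exogenous | predetermined or instrumented |
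| Gram matrices | of order $T$ | convergent after division by $T$ | polynomial bounds |
| Error moments | 6 | more than 6 | 4 |
| Dimensions, $k$ fixed | SIM-L | SIM-L | $n\log^6T=o(T^{3/2})$ |
| $k$ under SIM-L | fixed | fixed | $k\log T=o(T^{1/12})$ |

**Remark 4.1 (power).** Relation (4.4) carries over to every sequence of alternatives under which the joint law of all the variables is contiguous to the null law. Against such alternatives, $LM_f$ has the same limit law as the infeasible statistic $LM_\nu$.

For distant alternatives one may use $\max\{LM_f,\;LM_e-\tau^2(n\vee T)/T\}$. Under the null this equals $LM_f$ with probability tending to one, because $b_T=o_p(\tau^2n/T)$. It is consistent whenever $LM_e$ diverges faster than $\tau^2(n\vee T)/T$.

**Remark 4.2.** By (4.4), any two fixed orderings of the units give asymptotically equivalent statistics.

## 5. Asymptotic sizes in three designs

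**Proposition 5.1.** *Let $k=1$, let the errors be i.i.d. $N(0,1)$, let $\mathcal C$ be trivial, and use unit-by-unit OLS under SIM-L.*

*(a) If $x_{it}=t/T$, then $b_T\to c/2$.*

*(b) If $y_{it}=y_{i,t-1}+\nu_{it}$, $y_{i0}=0$ and $x_{it}=y_{i,t-1}$, then $\liminf b_T>0$.*

*(c) Let $p=\lfloor\log T\rfloor$, let $\zeta_{it}$ be further independent $N(0,1)$ variables, and let*
$$
x_{it}=\sum_{s<t}\frac{\nu_{is}}s+\zeta_{it}\,1\{t>T-p\}.
$$
*Then $\liminf b_T/\log T\ge c/32$.*

*In all three designs (3.2) holds, and $LM_f\xrightarrow{D}N(0,1)$ with the choice of $\tau$ given in Theorem 4.1.*

Design (a) satisfies the conditions recalled in Section 2.3, yet $RLM\xrightarrow{D}N(c/2,1)$. Theorem 3.1 identifies the missing condition. In design (b), the tests based on $LM_e$, $LM_{bc}$, $LM_{RMT}$ and $RLM$ are asymptotically oversized. In design (c) their sizes tend to one, and by (2.2) so does the size of $LM_{adj}$. The first term of the regressor in (c) is modelled on the inconsistency example of Lai and Wei (1982).

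## 6. Conclusion

Unit-specific slope estimates shift the null distribution of the LM statistic by $b_T$. The recursion (4.1) removes this shift, at no cost in power against contiguous alternatives, for any unit-wise estimator with sufficiently accurate fitted values.

The results are asymptotic. We have not studied finite-sample behaviour or the best choice of $\tau$, and we do not claim that the exponents in (4.3) are optimal. Feedback between different units remains to be treated, as does a corresponding correction for the statistic $\operatorname{tr}\hat R_T^4$ of Li and Yao (2021).

## Appendix A. Proof of the asymptotic normality (3.3)

In Appendices A and B we argue conditionally on $\mathcal C$, on the event in (C3), and drop the subscript $\mathcal C$. The units are then independent. The constants $C$ and $c_0>0$ depend only on $\kappa$, so the conditional bounds yield unconditional convergence in probability.

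Let $\mathcal S$ be the Euclidean space of symmetric matrices $B$ with $HBH=B$ and $\operatorname{tr}B=0$. It contains $Y_i$ and $Y_i^0$. For $A=HAH$, the matrix $\pi(A)$ is the orthogonal projection of $A$ onto $\mathcal S$. Let $O_i$ be $\varepsilon_i\varepsilon_i'$ with its diagonal set to zero.

We use the standard bound $\operatorname{var}(\varepsilon_i'A\varepsilon_i)\le C\|A\|^2$. For martingale differences $m_t$, the inequalities of Burkholder and Minkowski give
$$
\Big\{E\Big(\sum_tm_t\Big)^4\Big\}^{1/2}\le C\sum_t(Em_t^4)^{1/2}. \tag{A.1}
$$

**Lemma A.1.** *For each unit, whose index is omitted, and each nonrandom $T\times T$ matrix $A$:*

*(a) $EY^0=0$, $\;E\langle Y^0,A\rangle^2\le C\|A\|^2$ and $E\|Y^0-O\|^2\le CT$;*

*(b) $E|Au|^4+E|Av|^4\le CG^2T^{-2}\|A\|^4$;*

*(c) $E\langle Y,A\rangle^2\le CG^2\|A\|^2$, $\;\|\Delta\|\le CG$ and $E\|Y-Y^0\|^2\le CGT$.*

*Proof.* We have $|H\varepsilon|^2\ge\sum_{l\le T/2}(\varepsilon_{2l}-\varepsilon_{2l-1})^2/2$. This is a sum of at least $d/2$ i.i.d. nonnegative variables with mean one and bounded second moment. The exponential Markov inequality, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, therefore gives
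$$
\mathbb P(\Omega^c)\le e^{-c_0T},\qquad \Omega=\{|H\varepsilon|^2\ge d/4\}. \tag{A.2}
$$

(a) The matrix $Evv'$ is invariant under permutations of the coordinates, annihilates $\mathbf 1$ and has trace one. Hence it equals $H/d$.

For the second claim we may project $A$ onto $\mathcal S$. Then $|\langle Y^0,A\rangle|$ is at most $4|\varepsilon'A\varepsilon|$ on $\Omega$, and at most $d\|A\|$ everywhere. Now use $E\varepsilon'A\varepsilon=0$ and (A.2).

For the third claim, write
$$
Y^0-O=(d\,vv'-H\varepsilon\varepsilon'H)+(H\varepsilon\varepsilon'H-\varepsilon\varepsilon')+\operatorname{diag}(\varepsilon\varepsilon')-H .
$$
The four norms are at most $\big|d-|H\varepsilon|^2\big|$, $\;2|\varepsilon||\mathbf 1'\varepsilon|/\sqrt T$, $\;(\sum_t\varepsilon_t^4)^{1/2}$ and $\sqrt d$. Each has second moment at most $CT$.

(b) Since $|u-v|\le2\min(1,|w|/|H\varepsilon|)$, (C3) and (A.2) give
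$$
E|u-v|^4\le CG^2/T^2. \tag{A.3}
$$
For a vector $f$, (A.1) gives $E(f'H\varepsilon)^4\le C|f|^4$. Hence $E(f'v)^4\le C|f|^4/T^2$ by (A.2), and $E(f'u)^4\le CG^2|f|^4/T^2$ by (A.3). Apply Minkowski's inequality to the sum over the rows of $A$.

(c) Again take $A\in\mathcal S$. Then $\langle Y-Y^0,A\rangle=d(u-v)'A(u+v)$, and the first claim follows from (a), (b), (A.3) and the Cauchy–Schwarz inequality. Next, $\|\Delta\|^2=E\langle Y,\Delta\rangle\le CG\|\Delta\|$. Finally, $\|Y-Y^0\|\le2d|u-v|$. ∎

**Lemma A.2.** *Let $(A_i,A_i^*)$, $i\le n$, be independent pairs of centred random matrices. Suppose that $E\|A_i-A_i^*\|^2\le\gamma$, and that $E\langle A_i,B\rangle^2$ and $E\langle A_i^*,B\rangle^2$ are at most $\alpha\|B\|^2$ for all $B$. Then*
$$
E\Big\{\sum_{i<j}\big(\langle A_i,A_j\rangle-\langle A_i^*,A_j^*\rangle\big)\Big\}^2\le2n^2\alpha\gamma .
$$

*Proof.* The summands are centred and uncorrelated. Each equals $\langle A_i-A_i^*,A_j\rangle+\langle A_i^*,A_j-A_j^*\rangle$, so its second moment is at most $4\alpha\gamma$. ∎

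*Proof of (3.3).* By Lemmas A.1(a) and A.2,
$$
nd\,LM_\nu=\sum_{i<j}\langle O_i,O_j\rangle+O_p(n\sqrt T).
$$
Put $S_j=\sum_{i\le j}O_i$. The sum on the right is a martingale with differences $m_j=\varepsilon_j'S_{j-1}\varepsilon_j$. Its conditional variances are $2\|S_{j-1}\|^2$, and its variance is $s^2=n(n-1)Td\sim(nd)^2$.

Write $m_j=2\sum_t\varepsilon_{jt}\sum_{r<t}(S_{j-1})_{rt}\varepsilon_{jr}$ and apply (A.1) twice, given $S_{j-1}$. This yields $Em_j^4\le CE\|S_{j-1}\|^4$. Applying (A.1) to each entry of $S_{j-1}$, and then Minkowski's inequality, gives $E\|S_{j-1}\|^4\le Cn^2T^4$. Thus $s^{-4}\sum_jEm_j^4\le C/n$.

Next, $\|S_j\|^2=\sum_{i\le j}\|O_i\|^2+2\sum_{i<l\le j}\langle O_i,O_l\rangle$ has variance at most $C(nT^4+n^2T^2)$. Therefore $s^{-2}\sum_j2\|S_{j-1}\|^2$ has mean one and standard deviation at most $C(n^{-1/2}+T^{-1})$.

A martingale array whose conditional variances have a sum tending to one in probability, and whose fourth moments have a sum tending to zero, is asymptotically standard normal (Hall and Heyde, 1980, Corollary 3.1). This proves (3.3). ∎

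## Appendix B. Proof of the key estimates (3.4) and (4.4)

### B.1 Preliminary lemmas

In this subsection we assume (4.3) and take $T$ large. Then
$$
1\le k\le G\le\tau\le T^{1/8},\qquad G^2\tau^4n=o(T^{3/2}). \tag{B.1}
$$
Define a random operator on $\mathcal S$ by $\hat K_iB=\pi\{P_iB(\eta I+\tau u_iu_i')\}$. For $A,B\in\mathcal S$,
$$
\langle A,\hat K_iB\rangle=\eta\langle P_iA,P_iB\rangle+\tau(P_iAu_i)'(P_iBu_i). \tag{B.2}
$$
Write $K_i=E\hat K_i=D_i+F_i$, where $D_i$ and $F_i$ are the positive semidefinite operators with
$$
\langle B,D_iB\rangle=\eta E\|P_iB\|^2,\qquad\langle B,F_iB\rangle=\tau E|P_iBu_i|^2 .
$$
Their operator norms are at most $\eta$ and, by Lemma A.1(b), $C\tau G/T$. So both are at most $1/4$, and
$$
\|(I-K_i)B\|^2\le\|B\|^2-\langle B,K_iB\rangle . \tag{B.3}
$$
The operator $\hat K_i$ is the compression to $\mathcal S$ of a positive semidefinite operator on all $T\times T$ matrices with trace $(\operatorname{tr}P_i)(\eta T+\tau)$. Hence
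$$
\operatorname{tr}K_i\le2k\sqrt T. \tag{B.4}
$$

**Lemma B.1.** *For all $B\in\mathcal S$,*
$$
\langle\Delta_i,B\rangle^2\le C\frac{GT}\tau\langle B,K_iB\rangle+C\frac{G^3}T\|B\|^2 .
$$

*Proof.* Omit the index. Since $EY^0=0$, we have $\langle\Delta,B\rangle=-E\langle Y^0-Y,B\rangle$.

Let $\Omega_1=\Omega\cap\{|w|^2\le d/4\}$. By (A.2) and (C3), $\mathbb P(\Omega_1^c)\le CG^2/T^2$. By Lemma A.1 and the Cauchy–Schwarz inequality, $\Omega_1^c$ contributes at most $CG^2\|B\|/T$ to the expectation.

On $\Omega_1$ we have $v=\lambda u+z$, where $z=w/|H\varepsilon|$ and $\lambda=|v-z|$. Here $Pz=z$ and $|\lambda-1|\le|z|\le1$. Also $E[|z|^4;\Omega_1]\le CG^2/T^2$ by (C3). Since $\operatorname{tr}B=0$,
$$
\langle Y^0-Y,B\rangle=(\lambda^2-1)\langle Y,B\rangle+2\lambda d\,z'PBu+d\,z'PBz .
$$
The absolute value of this is at most $3|z||\langle Y,B\rangle|+4d|z||PBu|+d|z|^2\|PB\|$. The Cauchy–Schwarz inequality and Lemma A.1(c) now give
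$$
\langle\Delta,B\rangle^2\le C\big\{G^3T^{-1}\|B\|^2+GT\,E|PBu|^2+G^2E\|PB\|^2\big\}.
$$
It remains to note that $G^2/\eta\le GT/\tau$ by (B.1). ∎

The next two lemmas use potential arguments of the kind familiar for online gradient descent (Cesa-Bianchi, Long and Warmuth, 1996). Both hold for any ordering of the units, and also when the recursion is stopped before step $n$.

**Lemma B.2.** *Let $A_0=0$ and $A_l=(I-K_l)A_{l-1}+\Delta_l$. Then each of*
$$
M=\max_l\|A_l\|^2,\qquad \mathcal E=\sum_l\langle A_{l-1},K_lA_{l-1}\rangle,\qquad J=\sum_l|\langle\Delta_l,A_{l-1}\rangle|
$$
*is at most $CnTG/\tau$.*

*Proof.* As $K_l$ has operator norm at most $1/2$,
$$
\|A_l\|^2\le\|A_{l-1}\|^2-\langle A_{l-1},K_lA_{l-1}\rangle+2\langle\Delta_l,A_{l-1}\rangle+2\|\Delta_l\|^2 .
$$
Summation shows that $M$ and $\mathcal E$ are at most $2J+CnG^2$. By Lemma B.1 and the Cauchy–Schwarz inequality,
$$
J^2\le Cn\Big(\frac{GT}\tau\mathcal E+\frac{nG^3}TM\Big)\le C\frac{nTG}\tau(J+nG^2),
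$$
where we used $nG^2\tau\le T^2$. Since $nG^2\le nTG/\tau$, it follows that $J\le CnTG/\tau$. ∎

The random operator $I-\hat K_i$ need not be a contraction, because $\tau\to\infty$. Stability of (4.1) comes from the following improvement of (B.3) for initial values built from a matrix of rank one.

**Lemma B.3.** *Let $f,g$ be unit vectors in $\mathbf 1^\perp$. Let $A_0=\pi(fg')$ and $A_l=(I-K_l)A_{l-1}$. Then, uniformly in $f$, $g$ and the ordering,*
$$
\tau\sum_l\langle A_{l-1},F_lA_{l-1}\rangle\to0 .
$$

*Proof.* Put $\bar P_l=EP_l$, so that $D_lB=\eta\pi(\bar P_lB)$. Starting from $f_0=f$ and $g_0=g$, define
$$
f_l=(I-\tfrac\eta2\bar P_l)f_{l-1},\qquad g_l=(I-\tfrac\eta2\bar P_l)g_{l-1},\qquad A_l^\circ=\pi(f_lg_l').
$$
Since $0\preceq\bar P_l\preceq I$, we have $|f_l|^2\le|f_{l-1}|^2-\frac\eta2f_{l-1}'\bar P_lf_{l-1}$, and likewise for $g_l$. Hence $|f_l|,|g_l|\le1$ and
$$
\sum_lf_{l-1}'\bar P_lf_{l-1}\le2/\eta,\qquad\sum_lg_{l-1}'\bar P_lg_{l-1}\le2/\eta . \tag{B.5}
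$$

We first bound the sum of interest along $A_l^\circ$. We have
$$
|P_lA_{l-1}^\circ u_l|\le\tfrac12|P_lf_{l-1}||g_{l-1}'u_l|+\tfrac12|P_lg_{l-1}||f_{l-1}'u_l|+1/d .
$$
Moreover $E|P_lf_{l-1}|^4\le f_{l-1}'\bar P_lf_{l-1}$, and $E(g_{l-1}'u_l)^4\le CG^2/T^2$ by Lemma A.1(b). The same bounds hold with $f$ and $g$ exchanged. Apply the Cauchy–Schwarz inequality to the expectation and then to the sum over $l$. With (B.5), this gives
$$
\sum_l\langle A_{l-1}^\circ,F_lA_{l-1}^\circ\rangle\le C\tau\Big(\frac GT\sqrt{\frac n\eta}+\frac n{T^2}\Big). \tag{B.6}
$$

Next we compare the two sequences. Expanding $f_lg_l'$ gives $A_l^\circ=(I-D_l)A_{l-1}^\circ+\Gamma_l$, where
$$
\Gamma_l=\frac{\eta^2}4\pi(\bar P_lf_{l-1}g_{l-1}'\bar P_l)-\frac{\eta\,f_{l-1}'g_{l-1}}d\,\pi(\bar P_l).
$$
By (B.5), $\bar P_l^2\preceq\bar P_l$ and $\|\bar P_l\|\le\sqrt k$,
$$
\sum_l\|\Gamma_l\|\le\eta/2+n\eta\sqrt k/d. \tag{B.7}
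$$
The difference $W_l=A_l-A_l^\circ$ satisfies $W_0=0$, $\|W_l\|\le2$ and
$$
W_l+\Gamma_l=W_{l-1}-D_lW_{l-1}-F_lA_{l-1}.
$$
Take squared norms, and omit the indices on the right. The operator norm bounds on $D_l$ and $F_l$ give
$$
\begin{aligned}
\|W_l\|^2-4\|\Gamma_l\|&\le\|W\|^2-2\langle W,DW\rangle-2\langle A-A^\circ,FA\rangle+2\|DW\|^2+2\|FA\|^2\\
&\le\|W\|^2-\tfrac12\langle A,FA\rangle+\langle A^\circ,FA^\circ\rangle .
\end{aligned}
$$
The last step uses $2\langle A^\circ,FA\rangle\le\langle A^\circ,FA^\circ\rangle+\langle A,FA\rangle$. Summing over $l$ and inserting (B.6) and (B.7), we obtain
$$
\tau\sum_l\langle A_{l-1},F_lA_{l-1}\rangle\le C\Big\{\Big(\frac{G^2\tau^4n}{T^{3/2}}\Big)^{1/2}+\frac{\tau^2n}{T^2}+\frac\tau{\sqrt T}+\frac{\tau\sqrt k\,n}{T^{3/2}}\Big\}.
$$
This tends to zero by (B.1). ∎

Now put $\tilde Y_i=Y_i-\Delta_i$, $\bar B_i=EB_i$ and $\tilde B_i=B_i-\bar B_i$. Unit $i$ is independent of $B_{i-1}$, so (4.1) gives
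$$
\bar B_i=(I-K_i)\bar B_{i-1}+\Delta_i,\qquad\tilde B_i=(I-K_i)\tilde B_{i-1}+\xi_i, \tag{B.8}
$$
where the $\xi_i=\tilde Y_i-(\hat K_i-K_i)B_{i-1}$ are martingale differences. Lemma B.2 implies
$$
\max_i\|\bar B_i\|^2+\sum_i\langle\bar B_{i-1},K_i\bar B_{i-1}\rangle\le CnT. \tag{B.9}
$$
Let $m$ be the supremum of $E(f'\tilde B_ig)^2$ over $i\le n$ and unit vectors $f,g\in\mathbf 1^\perp$. It is finite, since the $B_i$ are bounded for fixed $n$ and $T$.

**Lemma B.4.** *For $i\le n$ and nonrandom $A_1,\dots,A_i\in\mathcal S$,*
$$
E\Big(\sum_{j\le i}\langle A_j,\xi_j\rangle\Big)^2\le Cn\sqrt T\max_j\|A_j\|^2+6m\sum_{j\le i}\big\{\tau\langle A_j,F_jA_j\rangle+k\eta\langle A_j,D_jA_j\rangle\big\}. \tag{B.10}
$$
*Moreover, $m\le Cn\sqrt T$.*

*Proof.* The left side equals $\sum_jE\langle A_j,\xi_j\rangle^2$. Since $\xi_j$ is $Y_j-\hat K_jB_{j-1}$ minus its conditional mean,
$$
E\langle A_j,\xi_j\rangle^2\le3E\langle A_j,Y_j\rangle^2+3E\langle A_j,\hat K_j\bar B_{j-1}\rangle^2+3E\langle A_j,\hat K_j\tilde B_{j-1}\rangle^2 .
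$$
By (B.2) and Lemma A.1, the first two terms are together at most
$$
C\|A_j\|^2\big\{G^2+\tau^2G^2T^{-2}\|\bar B_{j-1}\|^2+\eta\langle\bar B_{j-1},D_j\bar B_{j-1}\rangle\big\}.
$$
By (B.9) and (B.1), the braces sum to at most $C(nG^2+\tau^2G^2n^2/T+n\sqrt T)\le Cn\sqrt T$.

For the third term, write $P_j=\sum_aq_aq_a'$ with at most $k$ orthonormal vectors $q_a$. Then
$$
\langle A_j,\hat K_j\tilde B_{j-1}\rangle=\tau(P_jA_ju_j)'\tilde B_{j-1}u_j+\eta\sum_aq_a'\tilde B_{j-1}(A_jq_a).
$$
All the vectors here lie in $\mathbf 1^\perp$ and are independent of $\tilde B_{j-1}$. Given unit $j$, the $L^2$ norm of this expression is therefore at most
$$
\sqrt m\,\big(\tau|P_jA_ju_j|+\eta\sqrt k\,\|P_jA_j\|\big).
$$
Squaring and taking expectations proves (B.10).

To bound $m$, take $A_i=\pi(fg')$ and $A_{j-1}=(I-K_j)A_j$. By (B.8), $f'\tilde B_ig=\sum_{j\le i}\langle A_j,\xi_j\rangle$. By (B.3), $\sum_j\langle A_j,D_jA_j\rangle\le1$. Lemma B.3, applied in the order $i,i-1,\dots,1$, gives $\tau\sum_j\langle A_j,F_jA_j\rangle=o(1)$. Taking the supremum in (B.10),
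$$
m\le Cn\sqrt T+6m\{o(1)+k\eta\}.
$$
Since $k\eta\to0$, the last term can be absorbed on the left. ∎

**Lemma B.5.** *Uniformly in $i\le n$,*
$$
E\Big\|B_i-\sum_{j\le i}\tilde Y_j\Big\|^2\le C\big(\tau nT+G\tau^2n^2\sqrt T\big).
$$

*Proof.* Let $\Phi_{ij}=(I-K_i)\cdots(I-K_{j+1})$, with $\Phi_{ii}=I$. These are nonrandom contractions, and (B.8) gives
$$
B_i-\sum_{j\le i}\tilde Y_j=\bar B_i+\sum_{j\le i}(\Phi_{ij}-I)\tilde Y_j-\sum_{j\le i}\Phi_{ij}(\hat K_j-K_j)B_{j-1}.
$$
The first term is covered by (B.9). Each of the two sums consists of martingale differences.

The operator $I-\Phi_{ij}=\sum_{l=j+1}^iK_l\Phi_{l-1,j}$ has operator norm at most 2. Its nuclear norm is at most $2nk\sqrt T$ by (B.4). Its squared Hilbert–Schmidt norm is thus at most $4nk\sqrt T$. By Lemma A.1(c), the covariance operator of $\tilde Y_j$ has norm at most $CG^2$. Hence the first sum has second moment at most $CG^2kn^2\sqrt T$.

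The second sum has second moment at most
$$
\sum_jE\|\hat K_jB_{j-1}\|^2\le2\sum_j\big\{\eta^2E\|P_jB_{j-1}\|^2+\tau^2E|P_jB_{j-1}u_j|^2\big\}.
$$
Given unit $j$, we have $E\|P_j\tilde B_{j-1}\|^2\le kdm$ and $E|P_j\tilde B_{j-1}u_j|^2\le km$, and the cross terms with $\bar B_{j-1}$ vanish. By (B.9), the last display is at most $C\tau nT+2nkm(1+\tau^2)$. The result follows from Lemma B.4 and $k\le G\le\tau$. ∎

### B.2 Main calculations

Suppose that $G^3/T\to0$. Lemma A.2, with $\alpha=CG^2$ and $\gamma=CGT$ from Lemma A.1, gives
$$
\sum_{i<j}\langle\tilde Y_i,\tilde Y_j\rangle=nd\,LM_\nu+o_p(nT). \tag{B.11}
$$

**Proposition B.1.** *Under the assumptions of Theorem 3.1, $b_T=O_p(nG^2/T)$ and (3.4) holds.*

*Proof.* The bound on $b_T$ follows from $\|\Delta_i\|\le CG$. Next,
$$
nd\,LM_d=\sum_{i<j}\langle\tilde Y_i,\tilde Y_j\rangle+\sum_i\langle\tilde Y_i,n\bar\Delta-\Delta_i\rangle+nd\,b_T-\frac12\sum_i\|\Delta_i\|^2 .
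$$
By Lemma A.1(c), the second term has variance at most $Cn^3G^4=o(n^2T^2)$. The last term is $O(nG^2)=o(nT)$. With (B.11), this gives $LM_d=LM_\nu+b_T+o_p(1)$. Finally, (2.1) gives $LM_e-LM_d=O_p(1/T+nG^2/T^2)=o_p(1)$. ∎

**Proposition B.2.** *Under the assumptions of Theorem 4.1, (4.4) holds.*

*Proof.* We have $nd\,LM_f=\sum_{i<j}\langle\tilde Y_i,\tilde Y_j\rangle+I_1+I_2+I_3$, where
$$
I_1=\sum_i\langle\Delta_i,\bar B_{i-1}\rangle,\qquad I_2=\sum_i\langle\Delta_i,\tilde B_{i-1}\rangle,\qquad I_3=\sum_i\Big\langle\tilde Y_i,B_{i-1}-\sum_{j<i}\tilde Y_j\Big\rangle .
$$
By (B.11), it suffices to show that each of these is $o_p(nT)$.

Lemma B.2 gives $|I_1|\le CnTG/\tau=o(nT)$.

For $I_2$, put $A_n=0$ and $A_{j-1}=(I-K_j)A_j+\Delta_j$. By (B.8),
$$
\langle A_j,\tilde B_j\rangle=\langle A_{j-1},\tilde B_{j-1}\rangle-\langle\Delta_j,\tilde B_{j-1}\rangle+\langle A_j,\xi_j\rangle .
$$
Summation gives $I_2=\sum_j\langle A_j,\xi_j\rangle$. Lemma B.2, in the reverse order, bounds both $\max_j\|A_j\|^2$ and $\sum_j\langle A_j,K_jA_j\rangle$ by $CnT$. Since $k\eta\le\tau$, Lemma B.4 yields
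$$
EI_2^2\le C\tau n^2T^{3/2}=o(n^2T^2).
$$

The summands of $I_3$ are martingale differences. By Lemmas A.1(c) and B.5,
$$
\frac{EI_3^2}{n^2T^2}\le C\Big(\frac{G^2\tau}T+\frac{G^3\tau^2n}{T^{3/2}}\Big),
$$
which tends to zero by (B.1). ∎

## Appendix C. Proofs of Propositions 3.1, 3.2 and 5.1

### C.1 Proof of Proposition 3.1

We condition on $\mathcal C$ and omit the unit index.

(a) Here $|w|^2=\varepsilon'P\varepsilon$ has mean at most $k$ and variance at most $Ck$.

(b) We use the recursion of Lai and Wei (1982). Let $z_t'$ be the rows of $Z$, and put
$$
V_t=T^{-a}I+\sum_{s\le t}z_sz_s',\qquad M_t=\sum_{s\le t}z_s\varepsilon_s,\qquad Q_t=M_t'V_t^{-1}M_t .
$$
The variables $h_t=z_t'V_t^{-1}z_t\in[0,1)$ and $p_t=z_t'V_{t-1}^{-1}M_{t-1}$ are predictable. The Sherman–Morrison formula gives
$$
Q_t=Q_{t-1}-(1-h_t)p_t^2+2(1-h_t)p_t\varepsilon_t+h_t\varepsilon_t^2 .
$$
All terms are integrable, since $(1-h_t)p_t^2\le Q_{t-1}\le|\varepsilon|^2$. With $L=\sum_th_t$, summation gives
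$$
Q_T+\sum_t(1-h_t)p_t^2=2\sum_t(1-h_t)p_t\varepsilon_t+\sum_th_t(\varepsilon_t^2-1)+L .
$$
Taking expectations, $E\sum_t(1-h_t)p_t^2\le EL$. Both martingales on the right therefore have second moment at most $CEL$, so $EQ_T^2\le C(1+EL^2)$.

Since $1-h_t=\det V_{t-1}/\det V_t$, we have $L\le(k+1)\log(e+T^a\operatorname{tr}Z'Z)$. The function $\log^2(e+x)$ is concave on $[0,\infty)$, so Jensen's inequality gives $EQ_T^2\le Ck^2\log^2T$.

For OLS, $|w|^2\le M_T'(Z'Z)^{-1}M_T\le2Q_T$ when $\lambda_{\min}(Z'Z)\ge T^{-a}$. The complementary event contributes at most $a$ to the expectation in (C3).

For the ridge estimator, put $\theta=(\mu,\beta')'/\sigma$. Then $w=HZV_T^{-1}(M_T-T^{-a}\theta)$, so $|w|^2\le2Q_T+2T^{-a}|\theta|^2\le2Q_T+2$.

(c) The estimation error divided by $\sigma$, say $\delta$, satisfies $Z'\Pi Z\delta=Z'\Pi\varepsilon$. Hence $|\Pi Z\delta|\le|\Pi\varepsilon|$. On the stated event, $|w|\le|Z\delta|\le|\Pi\varepsilon|/r$. Now bound $|\Pi\varepsilon|^2$ as in (b). ∎

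### C.2 Proof of Proposition 3.2

Condition on $\mathcal C$. Let the columns of $Q$ be an orthonormal basis for the column space of the stacked matrices $HX_i$, and let $Q_i$ be the block of unit $i$. The within residuals are $H\nu_i-Q_i\theta$, where $\theta=\sum_iQ_i'\nu_i$. We have
$$
\sum_i\|Q_i\|^2\le k,\qquad\sum_i|Q_i\theta|^2=|\theta|^2=O_p(k).
$$
By (A.2), with probability tending to one, for all $i$,
$$
u_i-v_i=-\frac{(I-v_iv_i')Q_i\theta}{|H\nu_i|}+O\big(|Q_i\theta|^2/T\big).
$$
In particular, $\sum_i|u_i-v_i|^2=O_p(k/T)$.

Put $S=\sum_iY_i^0$ and $\Gamma=\sum_i(Y_i-Y_i^0)$. Since $\|Y_i\|=\|Y_i^0\|$,
$$
2nd(LM_d-LM_\nu)=2\langle S,\Gamma\rangle+\|\Gamma\|^2 .
$$
From $E\|S\|^2\le nd^2$ we get $\|S\|=O_p(T^{3/2})$. Let $U$ and $V$ have columns $u_i$ and $v_i$. Since $d\,VV'=S+nH$, the squared operator norm of $V$ is $O_p(\sqrt T)$. Therefore $\Gamma=d(UU'-VV')$ satisfies $\|\Gamma\|^2=O_p(kT^{3/2})$. Also,
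$$
\langle S,\Gamma\rangle=-2d\,\theta'\sum_i\frac{Q_i'(I-v_iv_i')Sv_i}{|H\nu_i|}+O_p(kT^{3/2}).
$$
As $v_i$ is an eigenvector of $Y_i^0$, we may replace $S$ by $S-Y_i^0$ in the $i$th numerator. Conditioning on $v_i$ and using Lemma A.1(a), that numerator has second moment at most $Cn\|Q_i\|^2$. Since $\sum_i\|Q_i\|\le\sqrt{nk}$, we obtain $\langle S,\Gamma\rangle=O_p(kT^{3/2})$.

Thus $LM_d-LM_\nu=O_p(k/\sqrt T)$, and (2.1) completes the proof. ∎

### C.3 Proof of Proposition 5.1

Assumptions (C1) and (C2) clearly hold. In design (a), (C3) follows from Proposition 3.1(a).

In designs (b) and (c), the regressor is predetermined and $E\operatorname{tr}Z'Z\le CT^2$. Also $\det Z'Z=T|HX|^2\ge T(x_T-x_{T-1})^2/2$, and $x_T-x_{T-1}$ is normal with variance at least one. Outside an event of probability $O(T^{-2})$, we thus have $\det Z'Z\ge T^{-3}/2$ and $\operatorname{tr}Z'Z\le T^4$, so that $\lambda_{\min}(Z'Z)\ge T^{-8}$. Proposition 3.1(b) gives $G=C\log T$.

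Both theorems therefore apply in all three designs. The units are i.i.d., so $b_T=n\|\Delta\|^2/(2d)$.

(a) The vector $u$ is uniform on the unit sphere of the range of $H-P$. Hence $\Delta=(H-dP)/(d-1)$ and $\|\Delta\|^2=d/(d-1)$.

(b) Let $W$ be a standard Brownian motion on $[0,1]$. The variables
$$
\omega=W(1),\qquad\alpha_l=\int\sqrt2\cos(2\pi ls)\,dW,\qquad\gamma_l=\int\sqrt2\sin(2\pi ls)\,dW\qquad(l\ge1)
$$
are i.i.d. $N(0,1)$. Put $W^\mu=W-\int W$. Jointly with the convergence of the partial sum process to $W$, one has $T(\hat\beta-1)\xrightarrow{D}\delta=\int W^\mu dW/\int(W^\mu)^2$ (Phillips and Perron, 1988). Fourier expansion gives
$$
\int W^\mu dW=-\frac12-\omega\sum_l\frac{\gamma_l}{\sqrt2\pi l},\qquad q:=\int(W^\mu)^2=\sum_l\frac{\gamma_l^2+(\alpha_l-\sqrt2\omega)^2}{(2\pi l)^2}.
$$
In particular, $1/q$ has moments of all orders.

Fix $j$, and let $f$ be the unit vector in $\mathbf 1^\perp$ with entries $\sqrt{2/T}\cos(2\pi jt/T)$. Then $\sqrt d\,f'u\xrightarrow{D}\alpha_j+\delta\gamma_j/(2\pi j)$. By Fatou's lemma, and because $q$ is even in $\gamma_j$,
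$$
\liminf_Tf'\Delta f\ge E\Big(\alpha_j+\frac{\delta\gamma_j}{2\pi j}\Big)^2-1=\frac{E(\delta^2\gamma_j^2)-2\sqrt2\,E(\omega\alpha_j\gamma_j^2/q)}{(2\pi j)^2}.
$$
Each of the sequences $(\gamma_j^2-1)_j$ and $(\alpha_j\gamma_j^2)_j$ is orthogonal with constant $L^2$ norm. By Bessel's inequality, the numerator tends to $E\delta^2>0$ as $j\to\infty$. Taking $j$ large proves $\liminf\|\Delta\|>0$.

(c) Let $A$ have entries $A_{tr}=1\{r\ge t\}/r$. Put $s=A\varepsilon$ and $\zeta_t^\circ=\zeta_t1\{t>T-p\}$. Then $HX=H(\zeta^\circ-s)$.

We have $\operatorname{tr}A=\|A\|^2=p+O(1)$, and the operator norm of $A$ is at most 2 by Hardy's inequality. Variance calculations then show that $s'\varepsilon$, $|s|^2$ and $|\zeta^\circ|^2$ all equal $p+O_p(\sqrt p)$, while $\varepsilon'\zeta^\circ$ and $s'\zeta^\circ$ are $O_p(\sqrt p)$. Since $\mathbf 1's=\mathbf 1'\varepsilon$, the time averages of $s$, $\varepsilon$ and $\zeta^\circ$ are $O_p(T^{-1/2})$. Consequently
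$$
\hat\beta-\beta=\frac{X'H\varepsilon}{X'HX}\xrightarrow{p}-\frac12,\qquad\frac{|e|^2}d\xrightarrow{p}1 .
$$
Moreover $E\sum_{t>T-p}s_t^2\to0$. Therefore
$$
\frac dp\sum_{t>T-p}u_t^2=\frac1p\sum_{t>T-p}\Big(\varepsilon_t+\frac{\zeta_t}2\Big)^2+o_p(1)\xrightarrow{p}\frac54 .
$$
By Fatou's lemma, $\liminf p^{-1}\sum_{t>T-p}\Delta_{tt}\ge1/4$. The Cauchy–Schwarz inequality gives $\liminf\|\Delta\|^2/p\ge1/16$, which proves (c). ∎
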